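# Rank Collapse Does Not Erase the Training Data in Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nearly orthogonal data, gradient flow drives a two-layer leaky ReLU network towards a weight matrix of rank at most two, whose rows involve only one weighted sum of each class. We ask what becomes of the part of the weights that this limit discards. We show that it freezes in finite time and encodes the entire training set. For $n$ samples in dimension $d$ and width $m\gtrsim d+n^2\log n$, a polynomial-time algorithm approximately recovers every normalized input, with its label, from a single trained weight matrix. The algorithm does not see the initialization. For gradient flow, its accuracy does not degrade as training continues or as the initialization scale tends to zero. Conversely, for rotationally invariant data with many samples per class, no algorithm can locate even one example when $m\ll d$, and none can do so from the rank-two limit at any width. For Gaussian data with $d\gtrsim n^2\log n$, the threshold for reconstruction is therefore $m\asymp d$. The upper and lower bounds extend to gradient descent with a small step size.

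## 1 Introduction

Implicit bias theorems describe a trained network through the limit of $W(t)/\|W(t)\|_F$. This limit has also become the main tool for reasoning about what a network reveals. The reconstruction attack of Haim et al. [HVY+22] searches for a dataset for which the weights satisfy the Karush–Kuhn–Tucker (KKT) conditions of margin maximization. Refael et al. [RSLS25] showed that many datasets satisfy these conditions, and argued that longer training makes such attacks harder.

The setting of Frei, Vardi, Bartlett, Srebro and Hu [FVB+23] appears to be the best case for this argument. They proved that, on nearly orthogonal data, the limit of a two-layer leaky ReLU network has only two distinct neurons, whatever the width. Both are combinations of one weighted sum of the positive examples and one of the negative examples. The individual examples seem to have been averaged away.

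However, a trained model is a matrix $W(t)$ at a finite time. The normalized limit cannot distinguish a component that training removes from one that merely stops growing. This leads to our question:

> *When the weights collapse to rank two, what is stored in the remaining directions?*

Our answer has three parts.

First, we compute the remainder. After a finite time, each neuron is the sum of a drift, shared by all neurons of its sign, and a constant residual. For orthogonal data, the residual is the initial neuron with the *inverse* of the activation applied along each training example, up to a label-dependent factor.

Second, we decode it. The inverse activation turns a Gaussian into a skewed distribution, so the examples are directions of skewness of the cloud of neurons. We recover all of them once $m\gtrsim d+n^2\log n$. The near-orthogonality condition is that of [FVB+23], up to a factor depending on the target accuracy.

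Third, we show that width of order $d$ is necessary, and that the limit itself is safe at every width. We also show that the kink of the activation matters: for smoothed leaky activations on orthonormal data, reconstruction becomes impossible as the initialization vanishes.

### Related work

**Implicit bias in leaky ReLU networks.** Directional convergence to KKT points is due to [LL20, JT20]. Sarussi et al. [SBG21] studied the regime in which neurons of the same sign agree on the training data. Closest to our Section 3 is the work of Kou, Chen and Gu [KCG23]. They proved that under gradient descent on nearly orthogonal data the activation patterns settle, after which neurons of the same sign receive identical updates. Thus the fact that the residual freezes is theirs. They use only a bound on its size, to show that the stable rank of each half of the layer tends to one. We determine its distribution and what can be inferred from it.

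**Reconstruction of training data.** Provable attacks based on the KKT conditions are known for univariate ReLU networks [SVS24] and for polynomial activations of degree at least three [SWQL26]. Another line of work treats infinitely wide or linear-in-parameters models, and uses the displacement from a known initialization or known random features [LHL+24, IBTM25, TMMC26]. The preprint [WD26] studies stationary points under weight decay, and contrasts standard decay with decay anchored at the initialization.

Closest to our algorithm is that of Wang, Lee and Lei [WLL23]. They use tensor decomposition to recover a batch of $\tilde O(d^{1/4})$ examples from one gradient evaluated at *known* random weights. Their width is $d$ up to logarithms and polynomial factors in the batch size. Our attacker sees neither a gradient nor the initial weights, and succeeds where the KKT point provably does not identify any example. Our width bound also has no factor of $n$ multiplying $d$.

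**Moment methods.** Finding independent non-Gaussian directions is the problem of independent component analysis [FJK96], which [KGM+23] applied to gradient inversion. Reducing the dimension with a second moment before decomposing a third moment follows [ZSJ+17, WLL23]. Decomposition by random contractions, with the error measured in a matrix flattening, follows [MSS16, SS17]. The new difficulty is that trained neurons are neither independent of each other nor linear mixtures of independent sources.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ with $n\ge2$. Let $R_{\max}$ and $R_{\min}>0$ be the extreme values of $\|x_i\|$, and let $R\ge R_{\max}/R_{\min}$. Put
$$\bar x_i=\frac{x_i}{\|x_i\|},\qquad \varepsilon=n\max_{i\ne k}|\langle \bar x_i,\bar x_k\rangle|,\qquad I_s=\{i:y_i=s\},\qquad n_*=\min_{s=\pm1}|I_s|.$$

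**Neural networks.** Fix $\gamma\in(0,1)$ and let $\phi(z)=\max\{z,\gamma z\}$. For $W\in\mathbb R^{m\times d}$ with rows $w_j$, the network is
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m s_j\,\phi(\langle w_j,x\rangle).$$
The signs $s_j\in\{\pm1\}$ are fixed and public, and half of them are positive. For convenience $12$ divides $m$. We write $L=\log(mn)$.

**Gradient descent and gradient flow.** The objective is $\frac1n\sum_i\ell(y_if(x_i;W))$, where $\ell$ is the logistic or the exponential loss. The entries of $W(0)$ are i.i.d. $\mathsf N(0,\omega^2)$. For a step size $\alpha>0$, we let $W(k\alpha)$ be the $k$-th iterate of gradient descent, with $\phi'(0):=1$, and interpolate linearly. The value $\alpha=0$ stands for gradient flow, defined through the Clarke subdifferential. One step changes $\langle w_j,\bar x_i\rangle$ by at most a constant multiple of
$$h=\frac{\alpha R_{\max}}{n\sqrt m}.$$

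**Assumptions.** Fix a failure probability $\delta\in(0,1)$. The symbols $c,C,C_0,\dots$ and $\asymp$ involve positive constants that depend only on $\gamma,R,\delta$. For a sufficiently small $c$, we assume:

- **(A1)** $\varepsilon\le c$.
- **(A2)** $0<\omega\le c/(R_{\max}\sqrt{\log n})$.
- **(A3)** $\alpha\le cn/R_{\max}^2$ and $h\le\omega$.

Up to the constant, (A1) is the data assumption of [FVB+23]. Assumption (A2) allows arbitrarily small initializations. It also allows the Glorot scale $\omega^2=2/(m+d)$ when $R_{\max}^2\asymp d$ and $m\ge Cd\log n$. Gradient flow always satisfies (A3).

## 3 Analysis of the Residual Weights

We first recall the description of the limit.

**Theorem 3.1** (from [FVB+23, Theorem 3.2 and Corollary 3.5]). *Suppose $\varepsilon\le\gamma^3/(3R^4)$. From any initialization, gradient flow converges in direction to the unique matrix of least Frobenius norm with all margins at least one. Its rows with sign $s$ all equal*
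$$\frac1{\sqrt m}\Big(\sum_{i\in I_s}\lambda_ix_i-\gamma\sum_{i\in I_{-s}}\lambda_ix_i\Big),\qquad\text{where}\quad \frac1{2R_{\max}^2}<\lambda_i<\frac3{2\gamma^2R_{\min}^2}.$$

The next theorem describes what the normalization removes. For a sufficiently large $C_0$, define
$$\bar\tau(t)=\frac{\log(1+R_{\max}^2t/n)}{R_{\max}\sqrt m},\qquad T=\frac n{R_{\max}^2}\Big(e^{C_0\omega R_{\max}\sqrt{mL}}-1\Big),$$
so that $\bar\tau(T)=C_0\omega\sqrt L$. Let
$$q_{ji}=\max\{-s_jy_i\langle w_j(0),\bar x_i\rangle,\,0\}$$
measure how far neuron $j$ starts on the wrong side of example $i$. Let $u_{ji}$ and $v_{ji}$ be the slopes of $\phi$ on the wrong and the right side. Thus $(u_{ji},v_{ji})=(\gamma,1)$ if $s_j=y_i$, and $(u_{ji},v_{ji})=(1,\gamma)$ otherwise.

**Theorem 3.2.** *Under (A1)–(A3), the following hold with probability at least $1-\delta$.*

1. *For all $t\ge T$ and all $j$, we have $w_j(t)=c_{s_j}(t)+r_j$, where $r_j$ does not depend on $t$ and $\|c_{\pm1}(t)\|\asymp\sqrt n\,\bar\tau(t)$.*
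2. *The residuals are*
$$r_j=w_j(0)-(1-\gamma)\sum_{i=1}^n b_{ji}\bar x_i,\qquad\text{where}\quad\Big|b_{ji}-\frac{q_{ji}}{u_{ji}}\Big|\le C(\varepsilon q_{ji}+h).$$
3. *For gradient flow, any two neurons with $s_j=s_k$ satisfy, for all $t\ge T$,*
$$(\gamma-C\varepsilon)\|w_j(0)-w_k(0)\|\le\|w_j(t)-w_k(t)\|\le(\gamma^{-1}+C\varepsilon)\|w_j(0)-w_k(0)\|.$$

By item 3, the neurons do not merge. The rank drops in the limit only because their common drift is unbounded.

For orthogonal data and gradient flow, item 2 is the exact formula
$$\langle r_j,\bar x_i\rangle=\begin{cases}\phi^{-1}(\langle w_j(0),\bar x_i\rangle)&\text{if } s_j=y_i,\\ \gamma\,\phi^{-1}(\langle w_j(0),\bar x_i\rangle)&\text{if } s_j\ne y_i.\end{cases}\tag{1}$$
Along each example, the residuals are stretched if the label matches the sign of the neuron, and compressed otherwise. In both cases they are skewed. Since (1) is positively homogeneous, reducing $\omega$ does not weaken this distortion.

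We prove the theorem in Appendix A. Each neuron crosses the kink at most once for each example. The time that it spends on the wrong side is never made up, and this is what $b_{ji}$ records.

## 4 Reconstruction from the Residual Weights

The following algorithm takes only the rows of $W(t)$ and the signs $s_j$. It is not given $n,\gamma,\omega,\alpha$ or $t$.

**Algorithm 1.**

1. For each $s=\pm1$, group the neurons of sign $s$ into disjoint triples by index. Replace each triple by its *contrast* $w_{j_1}+w_{j_2}-2w_{j_3}$. Split these contrasts into two batches of size $K=m/12$.
2. Let $\hat\Sigma_s$ be the average of $\hat z\hat z^\top$ over the first batch of sign $s$, and let $S=\hat\Sigma_{1}-\hat\Sigma_{-1}$. Let the columns of $U_s$ be orthonormal eigenvectors of $sS$ for the eigenvalues above $\|S\|/2$.
3. Average $(U_s^\top\hat z)^{\otimes3}$ over the second batch of sign $s$, and decompose this tensor by the procedure of Lemma B.4. For each component $\hat a$, output the pair $(U_s\hat a,s)$.

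**Theorem 4.1.** *Assume (A1)–(A3), and suppose that*
$$\beta:=\varepsilon+\sqrt{\frac{d+n^2\log n}{m}}+\frac{\alpha R_{\max}}{\omega\sqrt m}\le c.$$
*With probability at least $1-\delta$, simultaneously for all $t\ge T$, Algorithm 1 applied to $W(t)$ returns exactly $n$ pairs which, after reordering, satisfy*
$$\hat y_i=y_i\quad\text{and}\quad\|\hat x_i-\bar x_i\|\le C\beta\qquad\text{for every }i\in[n].$$
*The algorithm uses polynomially many arithmetic operations and symmetric eigendecompositions.*

For gradient flow, $\beta$ depends on neither $t$ nor $\omega$. The normalized weights can therefore be arbitrarily close to the rank-two limit while the reconstruction stays equally accurate.

For gradient descent, take for example $\omega=1/(R_{\max}\sqrt{mL})$ and $\alpha=\eta/(R_{\max}^2\sqrt L)$. The last term of $\beta$ is then $\eta$, and the theorem applies to every iterate after the first $O(n\sqrt L/\eta)$.

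The proof is in Appendix B. If the residuals were independent and obeyed (1), it would be an exercise in independent component analysis. Theorem 3.2 alone does not bring us close enough to that case. It allows an error of order $\varepsilon\omega$ in each of $n$ coordinates, and hence an error of norm $\varepsilon\omega\sqrt n$. That could hide a signal of size $\omega$.

We remove this loss in two steps. First, the neurons interact only through $n$ cumulative loss derivatives, which we call clocks. A maximum principle shows that the clocks are Lipschitz functions of the initialization, so they concentrate around a deterministic path. Second, once the clocks are fixed, the error is an $O(\varepsilon)$-Lipschitz function of a single Gaussian neuron. Its effect on the moments of the contrasts is then $O(\varepsilon)$, with no factor of $n$.

## 5 Limits of Reconstruction and Implications

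For lower bounds, we fix a dataset containing both labels and train on $\{(Qx_i,y_i)\}$, where $Q$ is a Haar-distributed orthogonal matrix. An *attacker* is any randomized map from a weight matrix to a list of $N$ unit vectors $\hat x_1,\dots,\hat x_N$. It may know the unrotated data and all training parameters, and its running time is unrestricted. Its *overlap* is
$$\max_{i\in[n],\,l\in[N]}|\langle\hat x_l,Q\bar x_i\rangle|.$$

**Theorem 5.1.** *Assume (A1)–(A3). For every attacker, each of the following holds with probability at least $1-\delta$.*

1. *If $m+n\le d/4$ and the attacker is given $W(t)$ for a fixed $t\ge0$, its overlap is at most*
$$C\Big(\frac1{\sqrt{n_*}}+\sqrt{\frac{m+\log(nN)}d}\Big).$$
2. *For any $m$, if the attacker is given the limit direction of gradient flow, its overlap is at most*
$$C\Big(\frac1{\sqrt{n_*}}+\sqrt{\frac{\log(nN)}d}\Big).$$

The proof is in Appendix C. The term $n_*^{-1/2}$ is the order of the overlap of a normalized class sum. Combining the theorem with Theorem 4.1 locates the threshold for Gaussian data.

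**Corollary 5.2.** *Let $x_1,\dots,x_n$ be i.i.d. $\mathsf N(0,I_d)$, with fixed balanced labels. Let $\eta\in(0,1)$, $n\ge C\eta^{-2}$ and $d\ge C\eta^{-2}n^2\log n$. Run gradient flow with any $0<\omega\le c/\sqrt{d\log n}$, and fix $t\ge T$. Each of the following holds with probability at least $1-\delta-n^{-10}$.*

1. *If $m\ge C\eta^{-2}d$, Algorithm 1 returns all labels, and $\|\sqrt d\,\hat x_i-x_i\|\le\eta\|x_i\|$ for all $i$.*
2. *If $m\le c\eta^2d$, any given attacker that makes $n$ guesses from $W(t)$ has overlap at most $\eta$.*
3. *For any $m$, any given attacker that makes $n$ guesses from the limit direction has overlap at most $\eta$.*

*Proof.* By [FVB+23, Lemma 3.3], with probability $1-n^{-10}$ we have $\|x_i\|^2/d=1\pm C\sqrt{\log n/d}$ and $\varepsilon\le Cn\sqrt{\log n/d}$. Conditionally on their Gram matrix, the inputs are a Haar rotation of a fixed dataset. Apply Theorems 4.1 and 5.1. ∎

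Frei et al. also study smooth leaky activations, and find a similar bias towards low rank. The information left in the weights can nevertheless be quite different.

**Proposition 5.3.** *Replace $\phi$ by a twice continuously differentiable function with $\phi(0)=0$ and $\gamma\le\phi'\le1$. Let the inputs be orthonormal, and fix $m$ and $t$. For all sufficiently small $\omega$, every attacker given the gradient flow weights $W(t)$ has overlap at most $C\sqrt{\log(nN)/n_*}$ with probability at least $1-\delta$.*

The proof is in Appendix D. On the same data, Theorem 4.1 reconstructs the inputs of a wide leaky ReLU network for every small $\omega$. The reason for the difference is that a smooth flow acts linearly on a small initialization, whereas the kink is visible at every scale.

## 6 Conclusion

For leaky ReLU networks on nearly orthogonal data, convergence to rank two leaves a permanent record of each training example in the weights. For high-dimensional Gaussian data, this record becomes readable at width of order $d$. The limit direction never contains it. Consequently, showing that the KKT conditions do not identify the data is not enough to show that a trained network is private.

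Several questions remain. Our algorithm recovers directions rather than norms, works with exact weights, and has an error floor of order $\varepsilon$. We do not know whether that floor, or the term $n^2\log n$, is necessary. We also do not treat weight decay, a trained second layer, or steps much larger than the initialization.

## A Proof of Theorem 3.2

In the appendices, "with high probability" means with probability at least $1-\delta/50$. Fewer than fifty such events are used in any proof.

Let $\mathcal E$ be the set of initializations with
$$|f(x_i;W(0))|\le1\quad\text{and}\quad|\langle w_j(0),\bar x_i\rangle|\le C\omega\sqrt L\qquad\text{for all }i,j.$$
The variable $f(x_i;W(0))$ has mean zero because the signs are balanced, and it is $R_{\max}$-Lipschitz in $W(0)$. By Gaussian concentration and (A2), we can choose the constants so that $\mathbb P(W(0)\notin\mathcal E)\le\delta/200$. The rest of this appendix is deterministic and assumes $W(0)\in\mathcal E$.

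Let $\underline t=\alpha\lfloor t/\alpha\rfloor$, with $\underline t=t$ for gradient flow. Define the margins, the loss derivatives and the clocks by
$$F_i(t)=y_if(x_i;W(t)),\qquad g_i(t)=-\ell'(F_i(\underline t)),\qquad\tau_i(t)=\frac{\|x_i\|}{n\sqrt m}\int_0^tg_i.$$
For almost every $t$,
$$\dot w_j=s_j\sum_k y_k\,\sigma_{jk}\,\dot\tau_k\,\bar x_k,\tag{2}$$
where $\sigma_{jk}(t)\in[\gamma,1]$ is a subgradient of $\phi$ at $\langle w_j(\underline t),x_k\rangle$.

### A.1 The clocks run at comparable rates

The first lemma is a loss ratio bound of the kind used in [CL21, FCB22, FVB+23, KCG23].

**Lemma A.1.** *We have $\dot\tau_i\asymp\dot{\bar\tau}$, with constants depending only on $\gamma$ and $R$. In particular, $\dot\tau_i\le\Lambda\dot\tau_k$ for all $i,k$ and some $\Lambda=\Lambda(\gamma,R)$. Moreover, $g_i\le e$ and $0\le F_i(t)-F_i(\underline t)\le 2e\sqrt mR_{\max}h$.*

*Proof.* By (2), for almost every $t$ there are $\kappa_{ik}\in[\gamma^2,1]$ such that
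$$\dot F_i=\frac1n\sum_k\kappa_{ik}\,g_k\,y_iy_k\langle x_i,x_k\rangle.$$
For both losses and all $z\ge-2$, we have $e^{-z}/9\le-\ell'(z)\le e^{-z}$.

Put $\Theta=\log(36R^2/\gamma^2)$. Consider the maximal initial time interval on which $F_i\ge-2$ and $F_i-F_k\le\Theta+2$ for all $i,k$. On this interval $g_k\le9e^{\Theta+2}g_i$. Since $\sum_{k\neq i}|\langle x_i,x_k\rangle|\le\varepsilon R_{\max}^2$, assumption (A1) gives
$$\frac{\gamma^2R_{\min}^2}{2n}\,g_i\le\dot F_i\le\frac{2R_{\max}^2}n\,g_i.\tag{3}$$
Thus $F_i\ge-1$ and $g_i\le e$. By (A3),
$$0\le F_i(t)-F_i(\underline t)\le2e\alpha R_{\max}^2/n\le1.$$

Suppose $F_i(t)-F_k(t)\ge\Theta+1$. Then $F_i(\underline t)-F_k(\underline t)\ge\Theta$, so $g_i\le\gamma^2g_k/(4R^2)$, and (3) gives $\dot F_i\le\dot F_k$. The differences start at most $2$, so they never exceed $\Theta+1$. Both defining inequalities are therefore strict, and the interval is $[0,\infty)$.

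Finally, $g_ie^{F_i}\in[1/9,e]$, so (3) gives $\frac d{dt}e^{F_i}\asymp R_{\max}^2/n$. Hence $g_i\asymp(1+R_{\max}^2t/n)^{-1}$, which is the first claim. ∎

### A.2 An equation for the switching times

Let $p_{ji}=s_jy_i\langle w_j,\bar x_i\rangle$ and $G_{ik}=y_iy_k\langle\bar x_i,\bar x_k\rangle$. By (2), Lemma A.1 and (A1),
$$\dot p_{ji}=\sum_kG_{ik}\sigma_{jk}\dot\tau_k\in\big[\tfrac\gamma2\dot\tau_i,\,2\dot\tau_i\big].$$
So $p_{ji}$ increases strictly to infinity. There is therefore a time $t_{ji}\ge0$ such that $\sigma_{ji}=u_{ji}$ before $t_{ji}$ and $\sigma_{ji}=v_{ji}$ after it. For gradient descent, $t_{ji}$ is a multiple of $\alpha$, and $p_{ji}$ overshoots zero by at most one step. In both cases,
$$p_{ji}(t_{ji})-p_{ji}(0)=q_{ji}+e_{ji},\qquad0\le e_{ji}\le Ch.\tag{4}$$

Strict monotonicity also shows that gradient flow from $\mathcal E$ is unique. Two solutions that agree up to some time have the same nonzero activation signs just after it, and so solve the same smooth differential equation there. It follows that training commutes with rotations. It also follows that the clocks and switching times depend on $W(0)$ only through its projection on the span of the data.

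Set $b_{ji}=\tau_i(t_{ji})$ and
$$\rho_{ji}(t)=\int_0^t\sigma_{ji}\,d\tau_i=v_{ji}\tau_i(t)+(u_{ji}-v_{ji})\min\{\tau_i(t),b_{ji}\}.\tag{5}$$
Then $p_{ji}(t)=p_{ji}(0)+\sum_kG_{ik}\rho_{jk}(t)$. Since $s_jy_i(u_{ji}-v_{ji})=-(1-\gamma)$, integrating (2) gives
$$w_j(t)=c_{s_j}(t)+w_j(0)-(1-\gamma)\sum_i\min\{\tau_i(t),b_{ji}\}\,\bar x_i,\tag{6}$$
where
$$c_s(t)=\sum_{i\in I_s}\tau_i(t)\bar x_i-\gamma\sum_{i\in I_{-s}}\tau_i(t)\bar x_i.$$

Fix a sign $s$, and write $u_i,v_i$ for the slopes of the neurons of that sign. Let $D=\operatorname{diag}(u_i)$. Let $\tau_{ki}=\tau_k\circ\tau_i^{-1}$, extended by zero to negative arguments. This function is $\Lambda$-Lipschitz. Define $\mathcal N^\tau:\mathbb R^n\to\mathbb R^n$ by
$$\mathcal N^\tau_i(b)=\sum_{k\ne i}G_{ik}\Big[v_k\tau_{ki}(b_i)+(u_k-v_k)\min\{\tau_{ki}(b_i),b_k\}\Big].$$
With $b_j,q_j,e_j\in\mathbb R^n$ denoting the vectors indexed by $i$, equation (4) becomes
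$$Db_j+\mathcal N^\tau(b_j)=q_j+e_j.\tag{7}$$
From the definition,
$$|\mathcal N^\tau_i(b)-\mathcal N^\tau_i(b')|\le2\Lambda\varepsilon|b_i-b_i'|+\frac\varepsilon n\|b-b'\|_1.\tag{8}$$
Thus $\mathcal N^\tau$ is $(2\Lambda+1)\varepsilon$-Lipschitz in the Euclidean norm. By (A1) and the contraction principle, $B^\tau=(D+\mathcal N^\tau)^{-1}$ exists and is $(2/\gamma)$-Lipschitz. Moreover, $B^\tau-D^{-1}=-D^{-1}\mathcal N^\tau\circ B^\tau$ is $C\varepsilon$-Lipschitz.

### A.3 Comparison with orthogonal data

Let $X=[\bar x_1,\dots,\bar x_n]$ and $\Gamma=X^\top X$, so that $\|\Gamma-I\|_F\le\varepsilon$. The matrix $O=X\Gamma^{-1/2}$ has orthonormal columns $o_i$. Let $A=I+O(\Gamma^{1/2}-I)O^\top$. Then
$$\|X-O\|\le\varepsilon,\qquad\|A-I\|\le\varepsilon,\qquad O^\top A=X^\top.$$
With $q(\zeta)_i=\max\{-sy_i\zeta_i,0\}$, define
$$\Psi^\tau_s(w)=w-(1-\gamma)XB^\tau(q(X^\top w)),\qquad\Psi_s^*(w)=w-(1-\gamma)OD^{-1}q(O^\top w).$$
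The map $\Psi^*_s$ applies $\phi^{-1}$ along $o_i$ for $i\in I_s$, and applies $\gamma\phi^{-1}$ along $o_i$ for $i\in I_{-s}$. It leaves the orthogonal complement unchanged.

**Lemma A.2.** *The map $\Psi_s^\tau-\Psi_s^*\circ A$ is $C\varepsilon$-Lipschitz.*

*Proof.* With $q=q(X^\top w)$, its value at $w$ is
$$(I-A)w-(1-\gamma)X(B^\tau-D^{-1})(q)-(1-\gamma)(X-O)D^{-1}q.$$
Each of the three terms is $C\varepsilon$-Lipschitz in $w$. ∎

*Proof of Theorem 3.2.* We have $0\le\rho_{jk}(t_{ji})\le\Lambda b_{ji}$, so $|\mathcal N_i^\tau(b_j)|\le\Lambda\varepsilon b_{ji}$. By (7),
$$b_{ji}\le C(q_{ji}+h),\qquad|b_{ji}-q_{ji}/u_{ji}|\le C(\varepsilon q_{ji}+h).\tag{9}$$
On $\mathcal E$ this gives $\tau_i(t_{ji})\le C\omega\sqrt L$. By Lemma A.1, $t_{ji}\le T$ when $C_0$ is large enough. Items 1 and 2 now follow from (6) and Lemma A.1.

For gradient flow $e_j=0$, so $r_j=\Psi_{s_j}^\tau(w_j(0))$. The map $\Psi^*_s$ acts coordinatewise in an orthonormal basis, with slopes in $[\gamma,1/\gamma]$. Item 3 follows from Lemma A.2. ∎

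## B Proof of Theorem 4.1

Section B.1 replaces the residuals by independent vectors, and Section B.2 computes their moments. Section B.3 gives the tensor decomposition. Section B.4 combines these.

### B.1 Decoupling the neurons

**Lemma B.1.** *Consider two runs on the same data, started from $W(0),W'(0)\in\mathcal E$, each with a step size in $[0,\alpha]$. Let $\Delta=\max_i\sup_{t\le T}|\tau_i(t)-\tau_i'(t)|$. Then*
$$|\mathcal N_i^\tau(b_j)-\mathcal N_i^{\tau'}(b_j)|\le C\varepsilon\Delta\quad\text{for all }i,j,\qquad\text{and}\qquad\Delta\le C\Big(\frac{\|W(0)-W'(0)\|_F}{\sqrt m}+h\Big).$$

*Proof.* Let $t=t_{ji}\le T$, and choose $t'$ with $\tau'_i(t')=\tau_i(t)=b_{ji}$. Then
$$|\tau_{ki}(b_{ji})-\tau'_{ki}(b_{ji})|=|\tau_k(t)-\tau'_k(t')|\le\Delta+\Lambda|\tau_i'(t)-\tau_i'(t')|\le(1+\Lambda)\Delta.$$
This proves the first bound.

Put $\eta=\|W(0)-W'(0)\|_F/\sqrt m+h$. By Cauchy–Schwarz, $\frac1m\sum_j|p_{ji}(0)-p'_{ji}(0)|\le\eta$. Subtracting the two versions of (7), and using (8) and the first bound, we get
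$$\gamma|b_{ji}-b'_{ji}|\le|q_{ji}-q'_{ji}|+Ch+C\varepsilon\Delta+2\Lambda\varepsilon|b_{ji}-b'_{ji}|+\frac\varepsilon n\|b_j-b_j'\|_1.$$
Average over $j$, maximize over $i$, and absorb the last two terms. This gives
$$\max_i\frac1m\sum_j|b_{ji}-b'_{ji}|\le C(\eta+\varepsilon\Delta).\tag{10}$$

Suppose now that $\tau_i(t)-\tau_i'(t)\ge\Delta/2$ at some $t\le T$. The right side of (5) has slopes in $[\gamma,1]$ as a function of the clock, and is $1$-Lipschitz in $b_{ji}$. Hence $p_{ji}(t)-p'_{ji}(t)\ge\gamma\Delta/2-E_j$, where
$$E_j=|p_{ji}(0)-p_{ji}'(0)|+\varepsilon\Delta+\sum_k|G_{ik}|\,|b_{jk}-b'_{jk}|.$$
By (10), the average of $E_j$ over $j$ is at most $C(\eta+\varepsilon\Delta)$.

The margin is
$$F_i=\frac{\|x_i\|}{\sqrt m}\sum_js_jy_i\,\phi(s_jy_ip_{ji}),$$
and each summand has slopes in $[\gamma,1]$ as a function of $p_{ji}$. Therefore
$$F_i(t)-F_i'(t)\ge\sqrt m\,\|x_i\|\Big(\frac{\gamma^2\Delta}2-C(\eta+\varepsilon\Delta)\Big).$$
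By Lemma A.1, the same bound holds with a larger $C$ when each margin is evaluated at its run's most recent iterate.

If $\Delta>C_1\eta$ for a large $C_1$, this bound is positive by (A1), and so $g_i(t)<g'_i(t)$. Then $\tau_i-\tau_i'$ has negative derivative almost everywhere on the subset of $[0,T]$ where it is at least $\Delta/2$. It starts at zero, so it never exceeds $\Delta/2$ on $[0,T]$. This holds for every $i$, and also with the runs exchanged, which contradicts the definition of $\Delta$. ∎

**Lemma B.2.** *There is a deterministic family of clocks $\tau^\circ$, arising from gradient flow started in $\mathcal E$, such that with high probability*
$$\|r_j-\Psi_{s_j}^{\tau^\circ}(w_j(0))\|\le C\omega\beta/\sqrt n\qquad\text{for all }j.$$

*Proof.* Apply Lemma B.1 with $\alpha=0$. For each $t\le T$, the gradient flow clock $\tau_i(t)$ is a $(C/\sqrt m)$-Lipschitz function of $W(0)\in\mathcal E$. Extend it to all initializations with the same Lipschitz constant.

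Choose a grid of $C\sqrt{mL}$ points in $[0,T]$, between which $\bar\tau$ increases by at most $\omega/\sqrt m$. Take two independent initializations. By Gaussian concentration and a union bound, with high probability both lie in $\mathcal E$ and their gradient flow clocks differ by at most $C\omega\sqrt{L/m}$ on the grid. Lemma A.1 extends this bound to $[0,T]$. By Fubini's theorem, we can fix the second initialization in $\mathcal E$ without decreasing the probability. Call its clocks $\tau^\circ$.

By Lemma B.1, gradient descent and gradient flow from the same initialization have clocks within $Ch$ of each other. The actual clocks are thus within $C(\omega\sqrt{L/m}+h)$ of $\tau^\circ$ on $[0,T]$. By (7) and the first bound of Lemma B.1,
$$\|Db_j+\mathcal N^{\tau^\circ}(b_j)-q_j\|_\infty\le C\big(h+\varepsilon\omega\sqrt{L/m}\big).$$
Since $B^{\tau^\circ}$ is $(2/\gamma)$-Lipschitz,
$$\|r_j-\Psi_{s_j}^{\tau^\circ}(w_j(0))\|\le\frac{C\omega}{\sqrt n}\Big(\frac{nh}\omega+\varepsilon\sqrt{\frac{n^2L}m}\Big).$$
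Here $nh/\omega$ is the last term of $\beta$. Also $L=\log(m/n^2)+3\log n$ and $m\ge n^2\log n$, so $n^2L/m\le4$. ∎

Algorithm 1 is invariant under rescaling, so from now on we divide all weights by $\omega$. Put $\Psi_s(\xi)=\Psi_s^{\tau^\circ}(\omega\xi)/\omega$. This map is deterministic. Since $\Psi^*_s$ is positively homogeneous, Lemma A.2 shows that $\Psi_s-\Psi_s^*\circ A$ is $C\varepsilon$-Lipschitz.

### B.2 Moments of a contrast

For a third-order tensor, define
$$\|\mathcal T\|_\flat=\sup_{\|a\|=1}\|\mathcal T(a,\cdot,\cdot)\|_F.$$
This is the spectral norm of its flattening into a matrix. It satisfies
$$\|\mathcal T(M_1\cdot,M_2\cdot,M_3\cdot)\|_\flat\le\|\mathcal T\|_\flat\|M_1\|\|M_2\|\|M_3\|.\tag{11}$$
We abbreviate $\mathcal T(M\cdot,M\cdot,M\cdot)$ to $\mathcal T[M]$.

Call a random vector *$\kappa$-regular* if it has mean zero and is a $\kappa$-Lipschitz function of a standard Gaussian vector. We use the Gaussian Poincaré inequality in $L^p$ [Pis86]: for $p\ge2$,
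$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}.$$
Apply it to each coordinate of $MZ$ and use Minkowski's inequality. For $\kappa$-regular $Z$ and any matrix $M$, this gives
$$\big\|\|MZ\|\big\|_{L^p}\le C\sqrt p\,\kappa\|M\|_F.\tag{12}$$

Let $Z_1,Z_2,Z_3$ be regular functions of the same Gaussian vector, with constants $\kappa_1,\kappa_2,\kappa_3$, and let $\|a\|=\|M\|_F=1$. The gradient of $Z_2^\top MZ_3$ has norm at most $\kappa_2\|MZ_3\|+\kappa_3\|M^\top Z_2\|$. Hence
$$\|Z_2^\top MZ_3-\mathbb EZ_2^\top MZ_3\|_{L^4}\le C\kappa_2\kappa_3.\tag{13}$$
Since $Z_1$ has mean zero, Cauchy–Schwarz then gives
$$\big|\mathbb E\,\langle a,Z_1\rangle\,Z_2^\top MZ_3\big|\le C\kappa_1\kappa_2\kappa_3.\tag{14}$$

Let $\zeta\sim\mathsf N(0,1)$. Write $\phi^{-1}(\zeta)=a_0\zeta-b_0|\zeta|$, where $a_0=(\gamma^{-1}+1)/2$ and $b_0=(\gamma^{-1}-1)/2$. This variable has variance $\mu_2$ and third central moment $-\mu_3$, where
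$$\mu_2=a_0^2+b_0^2\Big(1-\frac2\pi\Big),\qquad\mu_3=\sqrt{\frac2\pi}\;b_0\Big(3a_0^2+b_0^2\Big(\frac4\pi-1\Big)\Big)>0.$$
With $P_s=\sum_{i\in I_s}o_io_i^\top$, put
$$\Sigma_s=I+(\mu_2-1)P_s+(\gamma^2\mu_2-1)P_{-s},\qquad\mathcal T_s=\sum_{i\in I_s}o_i^{\otimes3}+\gamma^3\sum_{i\in I_{-s}}o_i^{\otimes3}.$$
Note that $\|\mathcal T_s\|_\flat\le1$.

**Lemma B.3.** *Let $z=\Psi_s(\xi_1)+\Psi_s(\xi_2)-2\Psi_s(\xi_3)$, where the $\xi_l$ are independent standard Gaussian vectors. Then $z$ is $C$-regular, and*
$$\|\mathbb Ezz^\top-6\Sigma_s\|\le C\varepsilon,\qquad\|\mathbb Ez^{\otimes3}-6\mu_3\mathcal T_s\|_\flat\le C\varepsilon.$$

*Proof.* Define $z^*$ and $z'$ in the same way as $z$, using $\Psi_s^*$ and $\Psi_s^*\circ A$ respectively. All three vectors have mean zero, because the coefficients $1,1,-2$ sum to zero. They are therefore $C$-regular.

In an orthonormal basis extending the $o_i$, the coordinates of $z^*$ are independent. Since $1+1+4=6$ and $1+1-8=-6$, its second and third moments are exactly $6\Sigma_s$ and $6\mu_3\mathcal T_s$.

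The difference $z-z'$ is $C\varepsilon$-regular. Replace one factor at a time and use (12) and (14). This shows that the moments of $z$ and $z'$ differ by at most $C\varepsilon$ in the stated norms.

It remains to compare $z'$ with $z^*$. They are the same function evaluated under two Gaussian laws on $\mathbb R^{3d}$. One law is standard. The other has covariance $I+E$ with $\|E\|_F^2\le3\varepsilon^2$, because $A^2=I+O(\Gamma-I)O^\top$. Its $\chi^2$-divergence from the standard law is
$$\det(I-E^2)^{-1/2}-1\le C\varepsilon^2.$$
By Cauchy–Schwarz, the two expectations of any function differ by at most $C\varepsilon$ times its $L^2$ norm under the standard law.

For $\|a\|=\|M\|_F=1$, apply this to
$$\langle a,z^*\rangle^2\qquad\text{and}\qquad\langle a,z^*\rangle\big(z^{*\top}Mz^*-6\operatorname{tr}(M\Sigma_s)\big).$$
Both have $L^2$ norm at most $C$, by (12) and (13). The subtracted constant changes neither expectation, since a contrast has mean zero under both laws. ∎

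### B.3 Tensor decomposition

The next lemma uses the random contraction method of [MSS16, SS17]. We include a proof because we need an error bound that is linear in the perturbation.

**Lemma B.4.** *Let $a_1,\dots,a_k$ be an orthonormal basis of $\mathbb R^k$. Let $\mathcal T=\lambda(\sum_ia_i^{\otimes3}+\mathcal R)$, where $\lambda>0$, $\mathcal R$ is symmetric, and $\|\mathcal R\|_\flat\le\eta\le c$. Consider the following procedure.*

1. *Draw $Ck^5\log(2k)$ standard Gaussian vectors $\zeta$. For each, list a top unit eigenvector of $\mathcal T(\zeta,\cdot,\cdot)$ and its negative.*
2. *Repeat $k$ times: output the listed vector $x$ that maximizes $\mathcal T(x,x,x)$, and delete all listed vectors whose inner product with $x$ exceeds $1/2$.*

*With high probability, the outputs can be ordered so that $\|\hat a_i-a_i\|\le C\eta$ for all $i$.*

*Proof.* We may take $\lambda=1$. Fix $i$ and write $\zeta=\sum_l\zeta_la_l$. Let $\mathcal R_l=\mathcal R(a_l,\cdot,\cdot)$ and $\theta=\sqrt{2\log(8k)}$. By symmetry of $\mathcal R$, every unit $x$ satisfies
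$$x^\top\Big(\sum_l\mathcal R_l^2\Big)x=\|\mathcal R(x,\cdot,\cdot)\|_F^2\le\eta^2.$$
The tail bound for matrix Gaussian series [Tro12, Theorem 4.1] then gives
$$\mathbb P\Big(\Big\|\sum_{l\ne i}\zeta_l\mathcal R_l\Big\|>\eta\theta\Big)\le2ke^{-\theta^2/2}=\frac14.$$
Similarly, $\max_{l\ne i}|\zeta_l|>\theta$ has probability at most $1/4$. Independently of these events, $\zeta_i\ge2\theta$ has probability at least $ck^{-5}$.

So with probability at least $ck^{-5}$, the matrix $\mathcal T(\zeta,\cdot,\cdot)/\zeta_i$ is within $3\eta/2$ of a matrix with top eigenvector $a_i$ and spectral gap at least $1/2$. By the Davis–Kahan theorem, one of the two listed vectors is then within $C\eta$ of $a_i$. Call such a vector *good for $i$*. With high probability, the list contains a good vector for every $i$.

Write $\mathcal T(x)=\mathcal T(x,x,x)$. Let $x$ be a unit vector with coordinates $x_l=\langle x,a_l\rangle$, and let $\varrho=\|x-a_i\|$, so that $x_i=1-\varrho^2/2$. We have $|\mathcal R(x)-\mathcal R(a_i)|\le3\eta\varrho$ and
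$$x_i^3-(1-x_i^2)\le\sum_lx_l^3\le\max_lx_l.$$
Consequently,
$$\mathcal T(x)-\mathcal T(a_i)\ge-3\varrho^2-3\eta\varrho,\tag{15}$$
and
$$\mathcal T(x)-\mathcal T(a_i)\le-\varrho^2/2+3\eta\varrho\qquad\text{if }x_i=\max_lx_l.\tag{16}$$

Suppose that fewer than $k$ vectors have been output, and that they lie within $C_1\eta$ of distinct basis vectors. The good vectors for all other indices are still listed. By (15), the next output $x$ has $\sum_lx_l^3\ge1-C\eta$. Its largest coordinate $x_i$ is thus at least $1-C\eta$. The index $i$ is new, since otherwise $x$ would have been deleted.

Compare $x$ with a good vector for $i$, using (15) and (16). This gives $\varrho^2/2-3\eta\varrho\le C\eta^2$, with $C$ independent of $C_1$. So $\varrho\le C_1\eta$ when $C_1$ is large enough, which completes the induction. ∎

### B.4 Proof of Theorem 4.1

For $t\ge T$, the drift cancels in every contrast. The algorithm therefore works with the same vectors $\hat z_l$ at all such times. By Lemma B.2,
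$$\|\hat z_l-z_l\|\le C\beta/\sqrt n,\tag{17}$$
where the $z_l$ are independent and distributed as in Lemma B.3.

**The class subspaces.** The $z_l$ are subgaussian by (12). For $K\ge d$ i.i.d. subgaussian vectors in $\mathbb R^d$, the empirical second moment is within $C\sqrt{d/K}$ of its mean with high probability [Ver12, Remark 5.40]. We apply this to all four batches. With (17) and Lemma B.3, it shows that all empirical second moments of the $z_l$ and $\hat z_l$ have norm at most $C$, and that
$$\|S-6(1-\gamma^2)\mu_2(P_1-P_{-1})\|\le C\beta.$$
By Weyl's inequality, $U_s$ has exactly $|I_s|$ columns. If $I_s$ is empty, there is nothing to recover for this sign. Otherwise, let $O_s$ have columns $o_i$ for $i\in I_s$. By the Davis–Kahan theorem, there is an orthogonal matrix $V_s$ with
$$\|U_s-O_sV_s\|\le C\beta.\tag{18}$$

**Removing the dependence on $U_s$.** The matrix $U_s$ depends on the second batch through the clocks, so we cannot simply condition on it. Let $\mathcal F$ be the $\sigma$-field generated by $W(0)O$ and the initial weights of all neurons in the first batches. By Appendix A.2, $U_s$ is $\mathcal F$-measurable, if we declare it empty outside $\mathcal E$.

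Put $n'=\min\{n,d-n\}$. Choose an $\mathcal F$-measurable matrix $O'\in\mathbb R^{d\times n'}$ so that $Y=[O,O']$ has orthonormal columns, and so that the range of $Y$ contains that of $U_s$ whenever $U_s$ has at most $n$ columns.

The map $\Psi_s$ does not change the component orthogonal to the data. Given $\mathcal F$, the vectors $O'^\top z_l$ of the second batch are therefore i.i.d. $\mathsf N(0,6I_{n'})$. The vectors $O^\top z_l$ are $\mathcal F$-measurable and i.i.d. It follows that the vectors $\tilde z_l=Y^\top z_l$ of the second batch are i.i.d., with the law that they would have for a deterministic choice of $O'$. This law is $C$-regular in dimension at most $2n$. By Lemma B.3 and (11),
$$\|\mathbb E\tilde z^{\otimes3}-6\mu_3\mathcal T_s[Y]\|_\flat\le C\varepsilon.$$
Note that $\mathcal T_s[Y]$ does not depend on $O'$.

**Sampling error.** We use the following bound [Tro16, Theorem I]. For independent centered $d_1\times d_2$ matrices $S_l$ with sum $Z$,
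$$(\mathbb E\|Z\|^2)^{1/2}\le C\sqrt{\mathsf v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_l\|S_l\|^2\big)^{1/2},$$
where $\mathsf v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$.

Take $S_l$ to be the centered version of $\tilde z_l(\tilde z_l\otimes\tilde z_l)^\top$. For $\|a\|=\|M\|_F=1$, inequality (12) and Hölder's inequality give
$$\mathbb E\|\tilde z\|^4\langle a,\tilde z\rangle^2\le Cn^2,\qquad\mathbb E\|\tilde z\|^2(\tilde z^\top M\tilde z)^2\le\mathbb E\|\tilde z\|^4\|M\tilde z\|^2\le Cn^2.$$
Hence $\mathsf v\le CKn^2$. Also,
$$\mathbb E\max_l\|\tilde z_l\|^6\le(K\,\mathbb E\|\tilde z\|^{24})^{1/4}\le CK^{1/4}n^3.$$
By Markov's inequality, with high probability
$$\Big\|\frac1K\sum_l\tilde z_l^{\otimes3}-\mathbb E\tilde z^{\otimes3}\Big\|_\flat\le Cn\sqrt{\frac{\log n}K}+\frac{Cn^{3/2}\log n}{K^{7/8}}\le C\beta.$$
In the last step, $K\ge n^2$ makes the second term at most a constant multiple of the first.

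**Returning to the trained weights.** Expand $\hat z_l^{\otimes3}-z_l^{\otimes3}$ into three terms, each with one factor $\hat z_l-z_l$. By (17), Cauchy–Schwarz and the second moment bounds, the batch average is at most $C\beta/\sqrt n$ in absolute value on any triple of unit vectors. In dimension at most $2n$, its $\flat$-norm is therefore at most $C\beta$. Altogether,
$$\Big\|\frac1K\sum_l(Y^\top\hat z_l)^{\otimes3}-6\mu_3\mathcal T_s[Y]\Big\|_\flat\le C\beta.$$
Since $U_s=YY^\top U_s$, inequality (11) lets us replace $Y$ by $U_s$ in this bound. By (11) and (18), $\mathcal T_s[U_s]$ is within $C\beta$ of
$$\mathcal T_s[O_sV_s]=\sum_{i\in I_s}a_i^{\otimes3},\qquad a_i=(O_sV_s)^\top o_i.$$
The $a_i$ form an orthonormal basis, so Lemma B.4 applies with $\eta=C\beta$. Finally, $O_sV_sa_i=o_i$, and so
$$\|U_s\hat a_i-\bar x_i\|\le\|\hat a_i-a_i\|+\|U_s-O_sV_s\|+\|o_i-\bar x_i\|\le C\beta.$$
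This vector is output with the label $s=y_i$. ∎

## C Proof of Theorem 5.1

Both bounds are trivial for bounded $d$, so assume $d\ge C$. Training commutes with rotations, and the initialization is rotationally invariant. We may therefore generate the observation as $WQ^\top$, where $W$ is obtained from the unrotated data and $Q$ is independent of $W$. Let $\mathcal V$ be the row space of $W$.

Given $W$, the observation reveals only the restriction of $Q$ to $\mathcal V$. Conditionally on this restriction, $Q$ sends each unit vector of $\mathcal V^\perp$ to a uniform unit vector of $(Q\mathcal V)^\perp$. In both cases of the theorem, this space has dimension at least $d/2$. By concentration on the sphere and a union bound, with high probability the overlap is at most
$$\max_i\ \sup_{w\in\mathcal V,\ \|w\|=1}|\langle w,\bar x_i\rangle|+C\sqrt{\log(nN)/d}.\tag{19}$$
It remains to bound the first term.

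**Lemma C.1.** *Let $w$ be a unit vector whose projection on the span of the data is $\sum_i\pi_i\bar x_i$. Suppose that $|\pi_i-A_{y_i}\nu_i|\le\eta$ for all $i$, where $A_{\pm1}\in\mathbb R$ and $0\le\nu_i\le C\nu_k$ for all $i,k$. Then $|\langle w,\bar x_i\rangle|\le C(n_*^{-1/2}+\eta)$ for all $i$.*

*Proof.* By (A1), $\|\pi\|\le2$. So the class of $i$ contains an index $k$ with $|\pi_k|\le2/\sqrt{n_*}$. Then $|\pi_i|\le C(|\pi_k|+\eta)+\eta$. Finally, $|\langle w,\bar x_i\rangle|\le(1+\varepsilon)\|\pi\|_\infty$. ∎

For item 2, Theorem 3.1 shows that the lemma applies to every unit $w\in\mathcal V$, with $\nu_i=\lambda_i\|x_i\|$ and $\eta=0$.

For item 1, let $w=W(t)^\top\theta$ be a unit vector. Training does not change the components orthogonal to the data. These form an $m\times(d-n)$ Gaussian matrix. Its smallest singular value is at least $\omega(\sqrt{d-n}-\sqrt m-x)$ with probability at least $1-2e^{-x^2/2}$ [Ver12, Corollary 5.35]. Since $m+n\le d/4$, with high probability every such $\theta$ satisfies
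$$\|\theta\|\le\frac4{\omega\sqrt d}.$$

Write the projection of $w_j(0)$ on the span of the data as $\sum_i\zeta_{ji}\bar x_i$. For each $i$, the $\zeta_{ji}$ are i.i.d. centered Gaussians with variance $\omega^2(\Gamma^{-1})_{ii}\le2\omega^2$. By (6), there are scalars $A_{\pm1}$ such that
$$\pi_i=A_{y_i}\tau_i(t)+\sum_j\theta_j\big(\zeta_{ji}-(1-\gamma)\min\{\tau_i(t),b_{ji}\}\big).$$
By (9), (A3) and $\chi^2$ concentration, with high probability
$$\sum_j(\zeta_{ji}^2+b_{ji}^2)\le C\omega^2(m+\log n)\qquad\text{for all }i.$$
By Cauchy–Schwarz and Lemma A.1, Lemma C.1 applies with $\nu_i=\tau_i(t)$ and $\eta=C\sqrt{(m+\log n)/d}$. Substituting into (19) proves the theorem. ∎

## D Proof of Proposition 5.3

Let $\Phi$ be the map $W(0)\mapsto W(t)$. The objective is twice continuously differentiable and bounded below. So $\Phi$ is everywhere defined, injective and continuously differentiable, with invertible derivative. Put $J=D\Phi(0)$, and let $\Xi$ be a standard Gaussian matrix.

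By the inverse function theorem and a change of variables, the density of $(\Phi(\omega\Xi)-\Phi(0))/\omega$ converges pointwise to that of $J\Xi$ as $\omega\to0$. By Scheffé's lemma, the total variation distance between $W(t)$ and
$$\widetilde W=\Phi(0)+\omega J\Xi$$
tends to zero. This distance is the same for every rotation of the data. For small $\omega$, it therefore suffices to consider attackers that see $\widetilde W$.

Along the trajectory started at zero, symmetry and uniqueness imply that $\langle w_j,x_i\rangle$ depends only on $(s_j,y_i)$. So the rows of $\Phi(0)$ are linear combinations of the two class sums. The Hessian of the objective along this trajectory has the form
$$\sum_iH_{y_i}\otimes x_ix_i^\top=H_1\otimes P_1+H_{-1}\otimes P_{-1},$$
where $P_s$ is the projection on the span of class $s$. Neither the coefficients of those combinations nor the time-dependent $m\times m$ matrices $H_{\pm1}$ depend on the rotation of the data. Since $J$ is obtained by solving the linearized flow, the law of $\widetilde W$ depends on the rotated data only through the two class spans and the two class sums.

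Condition on these spans and sums, and let $i\in I_s$. If $|I_s|=1$, the claimed bound is trivial. Otherwise, $Qx_i$ is its class mean, of norm $|I_s|^{-1/2}$, plus a vector of norm at most one. The direction of that vector is uniform in a space of dimension $|I_s|-1$, and is conditionally independent of $\widetilde W$. Concentration on the sphere and a union bound over the $nN$ pairs complete the proof. ∎
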